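\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\smallskip\noindent{\bf Proof.} }{\hfill$\blacksquare$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\title{\bf\Large Optimal $\delta$-Lossless Features in High Dimension:\\ Smooth, Finite-Target and Gaussian Sources}
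\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(Y_i,X_i)$, $i\le n$, be i.i.d., and let $Z$ be a finite-valued feature of $X^n$. We study the least number $M(n,\delta)$ of values that $Z$ must take if its excess minimum risk is to be at most a fixed $\delta\in(0,1)$ for every $[0,1]$-valued loss on the whole target vector $Y^n$. For sources with $X_i\in[0,1]^d$, smooth positive densities and a posterior that is bi-Lipschitz in $X_i$, we prove that $\log M(n,\delta)=\frac d4 n\log n+nR_\delta+o(n)$. We identify $R_\delta$ exactly, in terms of the least variance of a proper loss of normalized curvature. For targets with $d+1$ values, $\frac d4n\log n+O(n)$ nats suffice under no assumption on the distribution, and the leading term is optimal whenever the posterior has a density. For binary targets whose posterior has exact dimension $s>0$, the leading coefficient is $s/(2+2s)$. For Gaussian vectors with canonical correlations bounded away from $0$ and $1$, both terms have a closed form. Finally, for the smooth sources, the finite targets with a posterior density and the Gaussian vectors, the mutual information bound of Gy\"orfi {\em et al.} (2023) and the R\'enyi, Jensen--Shannon and Sibson bounds of Omanwar {\em et al.} (2025) stay asymptotically vacuous until the feature has twice the optimal number of bits.
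\end{abstract}

\section{Introduction}

When an observation $X$ is replaced by a feature $Z$, the best achievable risk in inferring a target $Y$ goes up by an amount called the excess minimum risk. A feature is $\delta$-lossless if this amount is at most $\delta$ for every loss with values in $[0,1]$. Such a feature can be stored before the inference task is known. Our goal is to find how many bits it needs when $Y$ and $X$ have many coordinates.

Gy\"orfi, Linder and Walk~\cite{GLW} introduced $\delta$-lossless transformations and bounded the excess minimum risk of such losses by $\sqrt{(I(Y;X)-I(Y;Z))/2}$; related bounds for Bayesian learning appear in~\cite{XR}. Omanwar, Alajaji and Linder~\cite{OAL} obtained bounds based on the R\'enyi divergence, the $\alpha$-Jensen--Shannon divergence and Sibson's mutual information, and asked for tighter bounds in high dimension. These results give sufficient conditions for being $\delta$-lossless. They leave open how far an observation can really be compressed, and whether divergence bounds come close to that limit.

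In this work, we answer both questions for several classes of sources. Let $M(n,\delta)$ be the least number of values of a $\delta$-lossless feature for $n$ independent copies of a pair $(Y,X)$. The losses may depend on the whole target vector in an arbitrary way. Let $\Phi$ be the standard normal distribution function and put $z_\delta=\Phi^{-1}((1+\delta)/2)$. Our main result (Theorem~\ref{thm:reg}) concerns \emph{regular} sources: $X\in[0,1]^d$, the densities are smooth and positive, and the posterior is bi-Lipschitz in $X$. For these and each fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:main}
\log M(n,\delta)=\frac d4\,n\log n+n\left[h(X)+\frac d2\log\frac{d}{4\pi e\,z_\delta\sqrt V}\right]+o(n).
\end{equation}
Here $h$ is differential entropy, and $V$ is the least variance of a proper loss whose curvature $H$ satisfies $\E\log\det H(X)\ge0$. We also prove the following.
\begin{itemize}
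\item If $Y$ takes $d+1$ values, then $\log M(n,\delta)\le\frac d4n\log n+O(n)$ for every distribution. The leading term is exact whenever the posterior has a density, however rough (Theorem~\ref{thm:fin}).
\item If $Y$ is binary and the posterior has exact dimension $s\in(0,1]$, the coefficient of $n\log n$ is $s/(2+2s)$ (Theorem~\ref{thm:dim}). In particular, it is not linear in the dimension.
\item For Gaussian vectors with canonical correlations bounded away from $0$ and $1$, the analogue of~\eqref{eq:main} holds with explicit constants (Theorem~\ref{thm:gauss}). This covers some sources with memory.
\item For regular sources, finite targets with a posterior density and these Gaussian vectors, the bounded-loss bounds of~\cite{GLW,OAL} need $(\frac d2-o(1))n\log n$ nats to certify any $\delta<1$, whatever the order $\alpha$ (Theorem~\ref{thm:div}).
\end{itemize}
The factor of two has a simple explanation. Quantizing at resolution $r$ loses about $r^2$ nats of information per coordinate, so divergence bounds require $nr^2=O(1)$. A good reconstruction, however, changes the joint density of $(Y,X)$ only by a relative amount $r^2$, and no test notices this until $\sqrt n\,r^2$ is of order one. The right resolution is therefore $n^{-1/4}$, not $n^{-1/2}$.

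Our problem is related to several others. The worst-case excess risk is a prior-weighted form of Le Cam's deficiency~\cite{LeCam,vRW}. For finite alphabets and vanishing error, the optimal rate is known from blind compression~\cite{KI} and remote channel synthesis~\cite{HG}, and Anshu {\em et al.}~\cite{ALT} ask for the trade-off at non-vanishing error. Formula~\eqref{eq:main} gives that trade-off for regular continuous sources, where no finite rate suffices. Hayashi and Tan~\cite{HT} compress many samples that share one parameter of fixed dimension, whereas our target grows with $n$. High-resolution results for one fixed distortion measure, in which a determinant of the curvature also appears, include~\cite{LZ,BP}. A coefficient $1/4$ arises in the memory cost of a particular Gaussian prediction task in~\cite{Past}, and the detection threshold above is the square-root law familiar from covert communication~\cite{BGT}.

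Some of our tools come from earlier work. The coding step is a one-shot form of the soft-covering scheme of~\cite{Cuff,HG}. Our decoder doubles the distortion, as happens in source coding with a prescribed output distribution~\cite{SLY,BM}. The converse uses the counting argument of K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST}. The quantizer in Lemma~\ref{lem:unb} is suggested by Minty's parametrization~\cite{Minty}; see~\cite{EN} for related quantization arguments in optimal transport.

Section~\ref{sec:pre} formulates the problem and defines $V$. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:con} lists some open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Setup}

All spaces are standard Borel, logarithms are natural, and $\TV(P,Q)=\sup_B|P(B)-Q(B)|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. Write $\bY=(Y_1,\dots,Y_n)$ and $\bX=(X_1,\dots,X_n)$. Except for the Gaussian vectors of Section~\ref{sec:gauss}, the pairs $(Y_i,X_i)$ are independent copies of $(Y,X)$. For a loss $l(\by,a)$, let
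\[
L_l^*(\bY|\bX)=\inf_f\E[l(\bY,f(\bX))],
\]
and define $L_l^*(\bY|Z)$ likewise. The action space is arbitrary. This is no more general than the Euclidean action spaces of~\cite{GLW,OAL}, into which every standard Borel space embeds.

A \emph{feature} is a finite-valued $Z$ for which $\bY\to\bX\to Z$ is a Markov chain. It shares no randomness with the decision maker. We put
\[
\Delta(Z)=\sup_{0\le l\le1}\big[L_l^*(\bY|Z)-L_l^*(\bY|\bX)\big],
\]
and let $M(n,\delta)$ be the least number of values of a feature with $\Delta(Z)\le\delta$. Throughout, $\delta\in(0,1)$ is fixed as $n\to\infty$, and $2\Phi(z_\delta)-1=\delta$.

If $\hat\bX$ is generated at random from $Z$, any rule designed for $\bX$ can be applied to $\hat\bX$. Hence
\begin{equation}\label{eq:sim}
\Delta(Z)\le\TV(P_{\bY,\hat\bX},P_{\bY,\bX}).
\end{equation}

\begin{remark}
Suppose that $\bX$ has no atoms and the posteriors are dominated by one measure. Partition the space of $\bX$ into countably many sets on which $P_{\bY|\bX}$ varies by at most $\epsilon$ in total variation, and split each set in the proportions given by the conditional law of $Z$. This gives a deterministic feature of the same size whose risks differ from those of $Z$ by at most $\epsilon$. All asymptotic equalities below therefore also hold for the deterministic transformations of~\cite{GLW}.
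\end{remark}

\subsection{Definitions}

\begin{definition}\label{def:reg}
The source is \emph{regular} if the following hold.
\begin{enumerate}
\item $X$ has a positive $C^\infty$ density $p$ on the closed cube $\Omega=[0,1]^d$.
\item For some probability measure $\nu$, the posterior $P_{Y|X=x}$ has a $\nu$-density $w_x(y)$ that is $C^\infty$ in $x$. This density is bounded away from zero, and it and each of its $x$-derivatives are bounded, uniformly in $(y,x)$.
\item For some $c_0>0$ and all $x,a\in\Omega$, we have $\|w_x-w_a\|_{L^2(\nu)}^2\ge c_0|x-a|^2$.
\end{enumerate}
\end{definition}

We next consider single-letter losses whose actions are points of the observation space. The \emph{regret} of such a loss $\ell$ is
\[
\rho(x,a)=\E[\ell(Y,a)-\ell(Y,x)\mid X=x].
\]

\begin{definition}
For a regular source, a real-valued loss $\ell\in L^2(P_{Y,X})$ is \emph{proper} if $\rho(x,a)\ge0$ for all $x$ and $a$ in some set of full measure. It has \emph{curvature} $H$, a measurable field of positive semidefinite matrices, if for almost every $x$,
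\[
s^{-2}\rho(x+su,x+su')\to\tfrac12(u-u')^{\top}H(x)(u-u')\qquad(s\downarrow0)
\]
locally in measure as a function of $(u,u')\in\R^{2d}$.
\end{definition}

For a smooth proper loss, $H(x)$ is the Hessian of $\rho(x,\cdot)$ at $x$.

\begin{definition}\label{def:V}
The \emph{minimum loss variance} of a regular source is
\[
V=\inf\big\{\Var\ell(Y,X):\ \ell\text{ is proper and has a curvature $H$ with }\E\log\det H(X)\ge0\big\},
\]
where the negative part of $\log\det H(X)$ is required to be integrable.
\end{definition}

The Brier loss $\ell_0(y,a)=\|w_a\|^2_{L^2(\nu)}-2w_a(y)$ has regret $\|w_x-w_a\|^2_{L^2(\nu)}\ge c_0|x-a|^2$ and curvature $H_0\succeq2c_0I$. A multiple of it is admissible in Definition~\ref{def:V}, so $V<\infty$.

\section{The Size of $\delta$-Lossless Features}\label{sec:main}

We first prove an upper and a lower bound that apply to general sources. We then specialize them to finite-valued targets, regular sources and Gaussian vectors, and compare the outcome with divergence based bounds.

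\subsection{General Upper and Lower Bounds}

The information density of a pair is the logarithm of the density of its joint law with respect to the product of its marginals, evaluated at the pair.

\begin{lemma}\label{lem:ach}
Let $\bY\to\bX\to\bU\to\hat\bX$ be a Markov chain. Suppose that the pairs $(\bU;\bX)$ and $(\bU;(\bY,\hat\bX))$ have information densities $\imath_1$ and $\imath_2$. For every integer $L\ge1$ and $\gamma\in\R$, there is a feature with at most $L$ values such that
\[
\Delta(Z)\le\TV(P_{\bY,\hat\bX},P_{\bY,\bX})+\PP(\imath_1>\gamma)+\PP(\imath_2>\gamma)+\sqrt{e^\gamma/L}.
\]
\end{lemma}

\begin{proof}
Draw $L$ codewords independently from $P_\bU$. Let $Q$ be the law under which $Z$ is uniform and $(\bY,\bX,\hat\bX)$ has its conditional law given that $\bU$ equals the $Z$th codeword. The soft-covering lemma (\cite{Hay}, \cite[Sec.~VII]{Cuff}) states that
\[
\E\,\TV(Q_\bX,P_\bX)\le\PP(\imath_1>\gamma)+\tfrac12\sqrt{e^\gamma/L}.
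\]
(It follows by truncating the likelihood ratios at $e^\gamma$ and bounding the variance of their average.) The same holds for $(\bY,\hat\bX)$ with $\imath_2$. Fix a codebook that meets the sum of these two bounds. Encode $\bX$ with $Q_{Z|\bX}$ and decode with $Q_{\hat\bX|Z}$. Since $Q_{\bY|\bX,Z}=P_{\bY|\bX}$, the resulting joint law is within $\TV(Q_\bX,P_\bX)$ of $Q$. The triangle inequality and~\eqref{eq:sim} finish the proof.
\end{proof}

To evaluate the first term we use the identity $\TV(P_n',P_n)=\E_{P_n}(1-dP_n'/dP_n)_+$. It shows that
\begin{equation}\label{eq:lan}
\log\frac{dP_n'}{dP_n}\Rightarrow\mathcal N(-2z^2,4z^2)\text{ under }P_n\quad\text{implies}\quad\TV(P_n',P_n)\to2\Phi(z)-1.
\end{equation}

For the lower bound, let $\ell_n(\by,\ba)$ be real-valued losses whose actions range over the space of $\bX$. Let $\rho_n(\bx,\ba)$ and $s_n^2(\bx,\ba)$ be the mean and variance of $\ell_n(\bY,\ba)-\ell_n(\bY,\bx)$ given $\bX=\bx$. Fix $z,\sigma>0$ and an integer $k\ge1$. Put $t=2z\sigma\sqrt n$ and
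\[
\Pi(\bx)=\PP\big(\rho_n(\bX^i,\bA^j)\le t\text{ for all }i,j\le k\ \big|\ \bX^1=\bx\big),
\]
where $\bX^1,\dots,\bX^k,\bA^1,\dots,\bA^k$ are independent copies of $\bX$. The next proof builds a loss that forbids the few actions which a given feature serves well.

\begin{lemma}\label{lem:con}
Assume that
\begin{itemize}
\item[(i)] $(\ell_n(\bY,\bX)-\E\ell_n(\bY,\bX))/(\sigma\sqrt n)\Rightarrow\mathcal N(0,1)$;
\item[(ii)] for every $\epsilon>0$, there are a constant $C$ and sets $\mathcal T_n$ with $\PP(\bX\in\mathcal T_n)\to1$ such that $s_n^2\le\epsilon n+C\rho_n$ on $\mathcal T_n\times\mathcal T_n$;
\item[(iii)] $L_n\,\Pi(\bX)^{1/(2k-1)}\to0$ in probability.
\end{itemize}
Then features $Z_n$ with at most $L_n$ values satisfy $\liminf\Delta(Z_n)\ge2\Phi(z)-1$. In particular, if $z>z_\delta$, then $M(n,\delta)>L_n$ for all large $n$.
\end{lemma}

\begin{proof}
By (iii), we can choose $\epsilon_n\downarrow0$ so that, with $\kappa=\epsilon_n^{k+1}/L_n$, the event $\Pi(\bX)\le\kappa^{2k-1}$ has probability tending to one. For each value $m$ of $Z_n$, define
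\[
\mu_m(\cdot)=\PP\big(\bX\in\cdot\,,\ Z_n=m,\ \Pi(\bX)\le\kappa^{2k-1}\big),\qquad
B_m=\big\{\ba:\mu_m\{\rho_n(\cdot,\ba)\le t\}\ge\epsilon_n|\mu_m|\big\},
\]
where $|\mu_m|$ is the total mass. Integrate $\prod_{i,j\le k}1\{\rho_n(\bx^i,\ba^j)\le t\}$ against $\mu_m$ in each $\bx^i$, and against $P_\bX$ restricted to $B_m$ in each $\ba^j$. By Jensen's inequality, the integral is at least $\epsilon_n^{k^2}|\mu_m|^kP_\bX(B_m)^k$. Since $\mu_m\le P_\bX$, it is at most $\int\Pi\,d\mu_m\le|\mu_m|\kappa^{2k-1}$. Thus $P_\bX(B_m)\le\kappa\epsilon_n^{-k}$ whenever $|\mu_m|\ge\kappa$.

Let $B$ be the union of the sets $B_m$ with $|\mu_m|\ge\kappa$. Then $P_\bX(B)\le\epsilon_n$, and every rule $g$ with values outside $B$ satisfies
\begin{equation}\label{eq:far}
\PP\big(\rho_n(\bX,g(Z_n))\le t\big)\le\PP\big(\Pi(\bX)>\kappa^{2k-1}\big)+L_n\kappa+\epsilon_n=o(1).
\end{equation}

We may assume that $\E\ell_n(\bY,\bX)=0$. Fix $\epsilon,\xi\in(0,1)$. Let $l(\by,\ba)=0$ if $\ba\in\mathcal T_n\setminus B$ and $\ell_n(\by,\ba)\le t/2$, and let $l=1$ otherwise. By (i), the action $\ba=\bX$ has zero loss with probability tending to $\Phi(z)$.

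Now take any rule $g(Z_n)$. We may assume that its values lie in $\mathcal T_n\setminus B$. Condition on $(\bX,Z_n)$ with $\bX\in\mathcal T_n$ and $\rho_n(\bX,g(Z_n))>t$. By the Markov property, (ii) and Chebyshev's inequality, we have $\ell_n(\bY,g(Z_n))-\ell_n(\bY,\bX)>(1-\xi)t$ except with probability at most
\[
\frac{\epsilon n+C\rho_n}{\xi^2\rho_n^2}\le\frac{\epsilon}{(2z\sigma\xi)^2}+o(1).
\]
Outside this exception, zero loss forces $\ell_n(\bY,\bX)\le-(1-2\xi)t/2$. Together with (i) and~\eqref{eq:far}, this gives
\[
\liminf\Delta(Z_n)\ge\Phi(z)-\Phi(-(1-2\xi)z)-\epsilon/(2z\sigma\xi)^2.
\]
Let $\epsilon\to0$ and then $\xi\to0$.
\end{proof}

We apply Lemma~\ref{lem:con} to sums $\ell_n=\sum_i\ell(y_i,a_i)$. Then (i) holds if $\sigma^2=\Var\ell(Y,X)\in(0,\infty)$. For $\beta>0$, the Chernoff bound gives
\begin{equation}\label{eq:cher}
\Pi(\bx)\le e^{\beta k^2t}\prod_{i=1}^n\Lambda_\beta(x_i),\qquad
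\Lambda_\beta(x)=\E\Big[\exp\Big(-\beta\sum_{i,j\le k}\rho(X^i,A^j)\Big)\Bigm|X^1=x\Big],
\end{equation}
where the $X^i$ and $A^j$ are independent copies of $X$.

We also record a small-ball estimate. Suppose that $X$ has a density on $\R^d$ and let $\psi_\beta(x)=\E e^{-\beta|x-X|^2}\le1$. By the Hardy--Littlewood maximal theorem, $\sup_\beta\beta^{d/2}\psi_\beta(x)<\infty$ for almost every $x$. The law of large numbers then shows that, if $\beta\to\infty$ with $n$,
\begin{equation}\label{eq:ball}
\sum_{i=1}^n\log\psi_\beta(X_i)\le-\big(d/2-o_P(1)\big)\,n\log\beta .
\end{equation}

\subsection{Finite-Valued Targets}

Let $Y\in\{0,\dots,d\}$ with $d\ge1$, and let $S=(\PP(Y=y|X))_{y=0}^d$ be the posterior. Every feature satisfies $\bY\to(S_1,\dots,S_n)\to Z$, where the middle term lists the $n$ posteriors, and these have the same minimum risks as $\bX$. We may thus take $X=S$. From now on, $S_y$ denotes a coordinate of $S$.

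The following lemma gives a random quantizer of resolution about $\sqrt\eta$ whose centroids have bias of order $\eta$. It makes no assumption on the law of $S$.

\begin{lemma}\label{lem:unb}
Let $0<\eta\le1$. There are finitely many quantizers $T_w$, each with at most $N=C\eta^{-d/2}$ values, and probability weights $\lambda_w$, such that $m(S)=\sum_w\lambda_w\E[S|T_w(S)]$ satisfies
\[
\E\sum_y\frac{(m_y(S)-S_y)^2}{S_y+\eta^2}\le C\eta^2 .
\]
The constant $C$ depends only on $d$.
\end{lemma}

\begin{proof}
We must show that the convex hull of the functions $S-\E[S|T(S)]$ comes within $C\eta$ of zero in a weighted $L^2$ space. By the separation theorem, it suffices to find, for each $g=g(S)$ with $\E\sum_y(S_y+\eta^2)g_y^2\le1$, a quantizer $T=T(S)$ with at most $N$ values and
\begin{equation}\label{eq:cov}
\E\langle g,S-\E[S|T]\rangle=\E\sum_y\Cov(S_y,g_y\mid T)\le C\eta .
\end{equation}

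Let $T$ record an index $y_0$ that maximizes $S_y$. As $\sum_yS_y=1$, the sum of covariances equals $\sum_{y\ne y_0}\Cov(S_y,G_y|T)$, where $G_y=g_y-g_{y_0}$. For $y\ne y_0$, let $a=a_y$ and $b=b_y$ be the least integer powers of two with
\[
a\ge S_y+\eta^2,\qquad b\ge\max\{|G_y|,a^{-1/2}\}.
\]
Since $S_y\le S_{y_0}$, we have $\E\sum_{y\ne y_0}a_yb_y^2\le C$. For each $y\ne y_0$ there are two cases.

If $b\le1/\eta$, let $T$ record $a$, $b$ and the grid interval of length $\sqrt{\eta b}$ that contains $S_y/a+G_y/b\in[-1,2]$. A covariance is at most one quarter of the variance of the sum, so
\[
\Cov(S_y,G_y|T)\le\frac{ab}4\Var\Big(\frac{S_y}a+\frac{G_y}b\Bigm|T\Big)\le\eta\,ab^2 .
\]
If $b>1/\eta$, let $T$ record this fact and $a$. Then $\Cov(S_y,G_y|T)\le\E[ab|T]\le\eta\,\E[ab^2|T]$.

Summing proves~\eqref{eq:cov}. Since $\eta^2\le a\le2$, the number of possible records for each $y\ne y_0$ is at most
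\[
\sum_a\Big(1+\sum_{b\ge a^{-1/2}}5(\eta b)^{-1/2}\Big)\le C\log(2/\eta)+C\eta^{-1/2}\sum_aa^{1/4}\le C\eta^{-1/2}.
\]
Hence $T$ has at most $C\eta^{-d/2}$ values.
\end{proof}

\begin{theorem}\label{thm:fin}
Let $Y$ take $d+1$ values. For every joint distribution of $(Y,X)$, every $n\ge1$ and every $\delta\in(0,1)$,
\[
\log M(n,\delta)\le\frac d4\,n\log\frac n{\delta^2}+C_d\,n+4\log\frac1\delta ,
\]
where $C_d$ depends only on $d$. If $S$ has a density with respect to $d$-dimensional Lebesgue measure on the simplex, then
\[
\log M(n,\delta)=\Big(\frac d4+o(1)\Big)n\log n .
\]
\end{theorem}

\begin{proof}
Draw $W$ with the weights of Lemma~\ref{lem:unb}, independently of $(Y,S)$. Put $T=T_W(S)$ and $U=(W,T)$, and draw $\hat S$ from $P_{S|U}$. Then $\hat S$ has the law of $S$, and $\PP(Y=y|\hat S)=m_y(\hat S)$. Considering $s\ge\eta^2$ and $s<\eta^2$ separately, one checks that
\[
(\sqrt m-\sqrt s)^2\le\frac{2(m-s)^2}{s+\eta^2}+\eta^2\qquad(m,s\ge0).
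\]
So the squared Hellinger distance between $P_{Y,\hat S}$ and $P_{Y,S}$ is at most $C\eta^2$. The total variation between their $n$th powers is then at most $C\eta\sqrt n$. We take $\eta=c\delta/\sqrt n$ to make this at most $\delta/2$.

We apply Lemma~\ref{lem:ach} to $n$ independent copies of this chain. Since $W$ is independent of $S$, and also of $\hat S$, the single-letter information densities satisfy
\begin{equation}\label{eq:info}
\imath_1\le-\log P(T|W),\qquad\imath_2\le-\log P(T|W)-\log P(Y|\hat S).
\end{equation}
Moreover $\E[1/P(T|W)]\le N$ and $\E[1/P(Y|\hat S)]\le d+1$. Put $u=\log(8/\delta)$, $\gamma=n\log((d+1)N)+2u$ and $L=\lceil e^{\gamma+2u}\rceil$. By Markov's inequality, the last three terms in Lemma~\ref{lem:ach} add up to at most $4e^{-u}=\delta/2$. This proves the upper bound.

For the lower bound, let $\ell(y,a)=|e_y-a|^2$, where $e_y$ is the $y$th unit vector. Its regret is $|s-a|^2$, and the conditional variance of $\ell(Y,a)-\ell(Y,s)$ is at most $4|s-a|^2$, so (ii) of Lemma~\ref{lem:con} holds. The coordinates of $S$ are almost surely positive and distinct, so $\sigma>0$. With $k=1$ and $\beta=\sqrt n$, \eqref{eq:cher} and~\eqref{eq:ball} give $\log\Pi(\bX)\le-(d/4-o_P(1))n\log n$. Lemma~\ref{lem:con} with any $z>z_\delta$ completes the proof.
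\end{proof}

For binary targets, the same method handles singular posteriors. We now write $S=\PP(Y=1|X)$ and let $\mu$ be its law.

\begin{theorem}\label{thm:dim}
Let $Y$ be binary. Suppose that $\mu$ has exact dimension $s\in(0,1]$, that is, $\log\mu[x-r,x+r]/\log r\to s$ as $r\to0$ for $\mu$-almost every $x$. Then
\[
\log M(n,\delta)=\Big(\frac{s}{2(1+s)}+o(1)\Big)n\log n .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} The distribution function $F$ of $\mu$ is continuous. Take
\[
\ell(y,a)=-\int_0^aF(u)\,du-F(a)(y-a),\qquad\text{so that}\qquad\rho(x,a)=\int_a^x(F(u)-F(a))\,du\ge0 .
\]
Then $\sigma^2\ge\E[F(S)^2S(1-S)]>0$. The regret is continuous, and positive where $F(x)\ne F(a)$. By compactness, $(F(x)-F(a))^2\le\epsilon+C_\epsilon\rho(x,a)$, which gives (ii).

For $a>x+r$ we have $\rho(x,a)\ge r(F(a)-F(x+r))$, and a symmetric bound holds for $a<x-r$. Since $F(S)$ is uniform, for $k=1$ we get
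\[
\Lambda_\beta(x)\le\min\{1,\ \mu[x-r,x+r]+2/(\beta r)\}.
\]
With $\beta=\sqrt n$ and $r=\beta^{-1/(1+s)}$, this is at most $r^{s-o(1)}$ for $\mu$-almost every $x$. The bound follows from~\eqref{eq:cher} and Lemma~\ref{lem:con}.

\emph{Upper bound.} Fix $\epsilon>0$. Choose a set $\mathcal E$ with $\mu(\mathcal E)\ge1-\epsilon$, bounded away from $0$ and $1$, on which $\mu[x-r,x+r]\ge r^{s+\epsilon}$ for all $r$ below a fixed threshold. For such $r$, it meets at most $3r^{-s-\epsilon}$ grid intervals of length $r$. Put $r=\eta^{1/(1+s)}$, and first work with the law $\mu(\cdot|\mathcal E)$.

Given $g$ with $\E g(S)^2\le1$, couple $S$ with a copy $S'$ so that $S$ and $g(S')$ are comonotone. Then $\E[g(S')S']\le\E[g(S')S]$. Let $T$ record the grid interval of $S$ and the cell of $\arctan g(S')$ among $\lceil r^{-s}\rceil$ equal cells. By comonotonicity, the number of values of $T$ is at most the sum of the two counts, hence at most $N_1=Cr^{-s-\epsilon}$. Also, $T$ determines $g(S')$ up to an error $\pi r^s(1+g(S')^2)$. Drawing $\hat S$ from $P_{S'|T}$, we obtain
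\[
\E[g(\hat S)(\hat S-S)]\le\E\Cov(S,g(S')\mid T)\le\pi r^{1+s}\,\E[1+g(S')^2]\le2\pi\eta .
\]
By separation, as in Lemma~\ref{lem:unb}, a finite mixture of such chains has $\E(\hat S-\E[S|\hat S])^2\le C\eta^2$. Since $\mathcal E$ stays away from $0$ and $1$, the squared Hellinger error is again $O(\eta^2)$.

On the complement of $\mathcal E$ use Lemma~\ref{lem:unb}, with $N_2=C\eta^{-1/2}$ values. Let $W$ contain both mixing indices, and let $T$ also record whether $S\in\mathcal E$. Then~\eqref{eq:info} still holds. If $N(T)$ equals $N_1$ when $S\in\mathcal E$ and $N_2$ otherwise, then $\E[1/(N(T)P(T|W))]\le2$. So with probability tending to one, both $n$-letter information densities are at most $n\log N_1+2\epsilon n\log N_2+O(n)$. Apply Lemma~\ref{lem:ach} with $\eta=c/\sqrt n$ for a small $c$, and let $\epsilon\to0$.
\end{proof}

\subsection{Regular Sources}

We now determine the linear term for a regular source. Each proper loss gives a lower bound, each infinitesimal noise channel gives an upper bound, and a duality argument shows that the best of these agree. Put
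\[
R_\delta(v)=h(X)+\frac d2\log\frac{d}{4\pi e\,z_\delta\sqrt v},\qquad R_\delta(0)=+\infty .
\]

\begin{lemma}\label{lem:low}
For a regular source, $\liminf_n\big[\frac1n\log M(n,\delta)-\frac d4\log n\big]\ge R_\delta(V)$.
\end{lemma}

\begin{proof}
Let $\ell$ be admissible in Definition~\ref{def:V}. Adding a small multiple of $\ell_0$ preserves admissibility and changes the variance arbitrarily little. So we may assume that $\rho(x,a)\ge c_1|x-a|^2$ for all $x,a$ in a set $\mathcal E$ of full measure, with $c_1>0$. Then $\ell$ is not almost surely constant, so $\sigma^2=\Var\ell(Y,X)>0$.

To check (ii), write $\ell=\ell'+\ell''$, where $a\mapsto\ell'(\cdot,a)$ is Lipschitz into $L^2(\nu)$ and $\E\|\ell''(\cdot,X)\|^2_{L^2(\nu)}\le\epsilon$. Let $\mathcal T_n$ consist of the $\ba\in\mathcal E^n$ with $\sum_i\|\ell''(\cdot,a_i)\|_{L^2(\nu)}^2\le2\epsilon n$. Since $w$ is bounded, on $\mathcal T_n\times\mathcal T_n$ we have
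\[
s_n^2\le C\epsilon n+C_\epsilon|\bx-\ba|^2\le C\epsilon n+C_\epsilon\rho_n/c_1,
\]
where $C$ does not depend on $\epsilon$. This gives (ii).

Fix $k\ge2$. In the integral defining $\Lambda_\beta(x)$, substitute $X^i=x+u_i/\sqrt\beta$ for $i\ge2$ and $A^j=x+u_j'/\sqrt\beta$. Of the terms involving $X^1$, keep only $\beta\rho(x,A^1)\ge c_1|u_1'|^2$. The integrand is dominated by a fixed Gaussian function. Thus $\beta^{(2k-1)d/2}\Lambda_\beta(x)$ is bounded uniformly in $\beta$ and $x\in\mathcal E$. By dominated convergence, for almost every $x$ its upper limit as $\beta\to\infty$ is at most
\begin{align}
\lambda(x)&=p(x)^{2k-1}\int\exp\Big(-c_1|u_1'|^2-\frac12\sum_{i=2}^k\sum_{j=1}^k(u_i-u_j')^\top H(x)(u_i-u_j')\Big)\,du\,du'\nonumber\\
&=p(x)^{2k-1}\Big(\frac\pi{c_1}\Big)^{d/2}\Big(\frac{(2\pi)^d}{\det H(x)}\Big)^{k-1}\big((k-1)^{k-1}k^{k-2}\big)^{-d/2}.\label{eq:lap}
\end{align}
Here we integrated with $u_1'$ fixed and used the matrix-tree theorem: the reduced Laplacian of the complete bipartite graph $K_{k-1,k}$ has determinant $(k-1)^{k-1}k^{k-2}$.

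Take $\beta=nd/(kt)=d\sqrt n/(2z\sigma k)$, and let $\Gamma>\E\log\lambda(X)$ be real. Truncate the logarithms from below, and apply the reverse Fatou lemma and Chebyshev's inequality. This shows that, with probability tending to one,
\[
\sum_{i=1}^n\log\big(\beta^{(2k-1)d/2}\Lambda_\beta(X_i)\big)\le n\Gamma .
\]
Insert this in~\eqref{eq:cher}, and use $\beta k^2t=ndk$ and $\E\log\det H(X)\ge0$. With probability tending to one,
\begin{equation}\label{eq:rate}
-\frac{\log\Pi(\bX)}{n(2k-1)}\ge h(X)+\frac d2\log\frac{d\sqrt n}{4\pi e\,z\sigma}-\frac{C\log k}k ,
\end{equation}
where $C$ does not depend on $k$. Apply Lemma~\ref{lem:con}, and let $k\to\infty$, $z\downarrow z_\delta$ and $\sigma^2\to V$.
\end{proof}

We next describe the noise channels. Let $\omega(x)=\prod_jx_j(1-x_j)$. Let $\mathcal G$ be the convex cone of triples $G=(A,b,F)$ of the following form. The diffusion matrix is $A=\epsilon\omega^2I+A_c$, where $\epsilon>0$ and $A_c$ is positive semidefinite. The drift $b$ is a vector field, and the jump rate $F(x,a)$ is nonnegative. The functions $A_c$, $b$ and $F$ are smooth, with compact support in the interior of $\Omega$ or of $\Omega^2$. Put
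\[
(G^*f)(a)=\sum_{i,j}\partial_{ij}(A_{ij}f)(a)-\operatorname{div}(bf)(a)+\int_\Omega\big[f(x)F(x,a)-f(a)F(a,x)\big]dx .
\]
With $P(y,x)=p(x)w_x(y)$ and $G^*$ acting on $x$, define
\[
v_G=\frac{G^*P}{P},\qquad J(G)=\E\log\det A(X),\qquad V_G=\frac{d^2e^{2J(G)/d}}{\|v_G\|^2}.
\]
Unmarked norms and inner products are those of $L^2(P_{Y,X})$. The function $v_G$ is bounded and linear in $G$, and $J$ is finite and concave. Both $A$ and its gradient vanish on $\partial\Omega$. So integration by parts, followed by the arithmetic--geometric mean inequality and Jensen's inequality, gives
\begin{equation}\label{eq:coer}
\|\ell_0\|\,\|v_G\|\ge\langle\ell_0,v_G\rangle\ge\E\operatorname{tr}(A(X)H_0(X))\ge2c_0d\,e^{J(G)/d}.
\end{equation}
In particular, $v_G\ne0$.

\begin{lemma}\label{lem:up}
For every $G\in\mathcal G$, $\limsup_n\big[\frac1n\log M(n,\delta)-\frac d4\log n\big]\le R_\delta(V_G)$.
\end{lemma}

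\begin{proof}
Let $W$ be a standard normal vector conditioned on a large centered ball and rescaled to have covariance $I$. Let $g$ be its density. Define a channel $K_\eta$ as follows. From $x$, it jumps to $a$ with density $\eta F(x,a)$. With the remaining probability it moves to
\[
x+\sqrt{2\eta}\,A(x)^{1/2}W+\eta\,b(x).
\]
Near $\partial\Omega$ we have $A^{1/2}=\sqrt\epsilon\,\omega I$, so the displacement is smooth on $\Omega$ and vanishes on $\partial\Omega$. For small $\eta$ and each value of $W$, the move is therefore a diffeomorphism of $\Omega$, and it depends smoothly on $\sqrt\eta$.

Expand the image of a smooth density $f$ in powers of $\sqrt\eta$, and average over $W$. The coefficients are identified by integrating against test functions. This gives
\[
K_\eta^*f=f+\eta G^*f+O(\eta^{3/2})
\]
uniformly on $\Omega$, with a constant controlled by the $C^3$ norm of $f$. The operators $K_\eta^*$ are also uniformly bounded in the supremum norm.

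Let $X\to U\to\hat X$ be two independent uses of $K_\eta$, with noises $W_1$ and $W_2$. Applying the expansion twice, we see that $(Y,\hat X)$ has density $P\cdot(1+2\eta v_G+O(\eta^{3/2}))$. Take $0<z<z_\delta$ and $\eta=z/(\|v_G\|\sqrt n)$. By the central limit theorem and~\eqref{eq:lan}, $\TV(P_{Y,\hat X}^{\,n},P_{Y,X}^{\,n})\to2\Phi(z)-1<\delta$.

It remains to bound the information densities. Let $k_\eta(a|x)$ be the transition density. For a single letter,
\[
\imath_1=\log\frac{k_\eta(U|X)}{p_U(U)},\qquad
\imath_2=\log\frac{k_\eta(\hat X|U)}{p_U(U)}+\log\frac{p_{Y,U}(Y,U)}{p_{Y,\hat X}(Y,\hat X)} .
\]
The quantity $k_\eta(U|X)\sqrt{\det(2\eta A(X))}$ is bounded, and it is at most $g(W_1)+O(\eta)$ if there is no jump. The same holds for the second step. Jumps have probability $O(\eta)$. The densities $p_U$, $p_{Y,U}$ and $p_{Y,\hat X}$ converge uniformly to $p$, $P$ and $P$. Finally, $\E|\log\det A(U)-\log\det A(X)|\to0$, because $U\to X$ in probability and $U$ has a uniformly bounded density. Hence, for $j=1,2$,
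\[
\imath_j\le-\tfrac d2\log(2\eta)-\tfrac12\log\det A(X)+\log g(W_j)-\log p(X)+\zeta_j,\qquad\E|\zeta_j|\to0 .
\]
By the law of large numbers, both $n$-letter information densities are at most
\[
n\big[h(X)-h(W)-\tfrac12J(G)-\tfrac d2\log(2\eta)+o_P(1)\big].
\]
Apply Lemma~\ref{lem:ach}. Then let $z\uparrow z_\delta$ and enlarge the ball, so that $h(W)\to\frac d2\log(2\pi e)$.
\end{proof}

The next lemma extracts a proper loss from an optimizing sequence of channels.

\begin{lemma}\label{lem:dual}
For a regular source, $\sup_{G\in\mathcal G}V_G\ge V$.
\end{lemma}

\begin{proof}
\emph{Step 1: a limiting loss.} By~\eqref{eq:coer}, the concave functional $\Psi(G)=J(G)-\frac12\|v_G\|^2$ is bounded above on $\mathcal G$. Let $(G_j)_{j\ge1}$ be a maximizing sequence. Since
\[
\Psi\big(\tfrac12(G_i+G_j)\big)\ge\tfrac12\big(\Psi(G_i)+\Psi(G_j)\big)+\tfrac18\|v_{G_i}-v_{G_j}\|^2,
\]
the functions $v_{G_j}$ converge in $L^2$ to some $\theta$. Then $J(G_j)$ converges to some $J^*\in\R$. For $G\in\mathcal G$, evaluate $\Psi$ at $(1-s)G_j+sG$, use the concavity of $J$, and let $j\to\infty$ and then $s\downarrow0$. We obtain
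\begin{equation}\label{eq:kkt}
J(G)-\langle\theta,v_G\rangle\le J^*-\|\theta\|^2\qquad(G\in\mathcal G).
\end{equation}
Taking $G=sG_j$ and $j\to\infty$ gives $d\log s\le(s-1)\|\theta\|^2$ for all $s>0$. So $\|\theta\|^2=d$, and $V_{G_j}\to de^{2J^*/d}$.

\emph{Step 2: $\theta$ is proper.} Let $G_0=(\omega^2I,0,0)$, and let $G_c=(A_c,b,F)$ be a compactly supported triple as above. Applying~\eqref{eq:kkt} to $G_0+sG_c$ with $s\to\infty$ shows that
\begin{equation}\label{eq:pos}
\langle\theta,v_{G_c}\rangle\ge0 .
\end{equation}
Put $r(x,a)=\int\theta(y,a)w_x(y)\,\nu(dy)$. It is smooth in $x$, and each $x$-derivative is bounded by a constant times $\|\theta(\cdot,a)\|_{L^2(\nu)}$. Let $r_0(a)$, $r_1(a)$ and $r_2(a)$ be its value, gradient and Hessian in $x$ at $x=a$. These lie in $L^2(\Omega)$, and the regret of $\theta$ is $\rho(x,a)=r(x,a)-r_0(x)$.

For $G_c=(0,0,F)$, \eqref{eq:pos} reads $\iint p(x)F(x,a)\rho(x,a)\,dx\,da\ge0$. So for almost every $a$, we have $r(x,a)\ge r_0(x)$ for almost every $x$. By continuity of $r(\cdot,a)$, this holds at every Lebesgue point $x$ of $r_0$. Thus $\theta$ is proper.

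\emph{Step 3: $\theta$ has a curvature.} For $G_c=(0,\pm b,0)$, \eqref{eq:pos} gives $\int[r_0\operatorname{div}(pb)+r_1\cdot pb]=0$. So $\nabla r_0=r_1$ in the sense of distributions. For $G_c=(A_c,0,0)$ and $B=pA_c$, it then gives
\begin{equation}\label{eq:hess}
0\le\langle\theta,v_{G_c}\rangle=\sum_{i,j}\int\big[r_0\,\partial_{ij}B_{ij}+2r_{1,i}\,\partial_jB_{ij}+r_{2,ij}B_{ij}\big]=(r_2-Dr_1)(B).
\end{equation}
Therefore the symmetric distribution $\mathsf H=r_2-Dr_1$ is a positive semidefinite Radon measure on the open cube, and $r_1$ has locally bounded variation.

By the Calder\'on--Zygmund theorem~\cite[Thm.~3.83]{AFP}, such a function is differentiable in the $L^1$ sense at almost every $x$. Its derivative $Q(x)$ is the density of the absolutely continuous part of $Dr_1$. Fix such an $x$ that is also a Lebesgue point of $r_2$ and of $a\mapsto\|\theta(\cdot,a)\|_{L^2(\nu)}$. Write $Q[u]=u^\top Q(x)u$, $x_s=x+su$ and $a_s=x+su'$. With errors measured in $L^1_{\rm loc}$ in $(u,u')$,
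\begin{align*}
r_1(a_s)&=r_1(x)+sQ(x)u'+o(s),\\
r_0(a_s)-r_0(x_s)&=s\,r_1(x)\cdot(u'-u)+\tfrac{s^2}2\big(Q[u']-Q[u]\big)+o(s^2),\\
r(x_s,a_s)-r_0(a_s)&=s\,r_1(a_s)\cdot(u-u')+\tfrac{s^2}2(u-u')^\top r_2(x)(u-u')+o(s^2).
\end{align*}
The second line follows from the first by Poincar\'e's inequality, and the third is Taylor's formula. Adding the last two lines shows that $\theta$ has curvature $H=r_2-Q$. This is the density of the absolutely continuous part of $\mathsf H$.

\emph{Step 4: the curvature is large.} Fix $\xi>0$ and a compact subset $K$ of the open cube. Let $A^\circ=(H+\xi I)^{-1}$ on $K$, except on a null set carrying the singular part of $\mathsf H$, and let $A^\circ=0$ elsewhere. By Lusin's theorem and mollification, $A^\circ$ is a bounded limit of smooth positive semidefinite fields $A_c$ supported in one compact set. The convergence holds almost everywhere for both Lebesgue measure and $\operatorname{tr}\mathsf H$. Apply~\eqref{eq:kkt} to $\epsilon G_0+(A_c,0,0)$ and pass to the limit using~\eqref{eq:hess}. Since $\operatorname{tr}(A^\circ H)\le d=\|\theta\|^2$, we get
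\[
\E\log\det(\epsilon\omega^2I+A^\circ)(X)\le J^*+\epsilon\langle\theta,v_{G_0}\rangle .
\]
Let $K$ exhaust the open cube, drop the term $\epsilon\omega^2I$, and let $\epsilon\to0$. This gives $\E\log\det(H(X)+\xi I)\ge-J^*$.

Hence $e^{J^*/d}(\theta+\xi\ell_0/(2c_0))$ is admissible in Definition~\ref{def:V}. Letting $\xi\to0$, we conclude that $V\le e^{2J^*/d}\|\theta\|^2=\lim_jV_{G_j}$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:reg}
For every regular source, $0<V=\sup_{G\in\mathcal G}V_G<\infty$, and for every fixed $\delta\in(0,1)$,
\[
\log M(n,\delta)=\frac d4\,n\log n+n\left[h(X)+\frac d2\log\frac{d}{4\pi e\,z_\delta\sqrt V}\right]+o(n).
\]
\end{theorem}

\begin{proof}
The function $R_\delta$ is strictly decreasing, so Lemmas~\ref{lem:low} and~\ref{lem:up} imply $V\ge V_G>0$ for every $G$. Lemma~\ref{lem:dual} then gives $V=\sup_GV_G$, and the two bounds coincide.
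\end{proof}

Since $R_\delta(V)$ is continuous and strictly decreasing in $\delta$ and takes every real value, the formula can be inverted.

\begin{corollary}
For a regular source, let $\log L_n=\frac d4n\log n+nR+o(n)$ with $R\in\R$. Then the infimum of $\Delta(Z)$ over features with at most $L_n$ values converges to
\[
2\Phi\left(\frac{d\,e^{2(h(X)-R)/d}}{4\pi e\sqrt V}\right)-1 .
\]
\end{corollary}

\subsection{Gaussian Vectors}\label{sec:gauss}

Gaussian sources do not satisfy Definition~\ref{def:reg}. They need no duality argument, however, because the optimal loss and channel can be written down.

\begin{theorem}\label{thm:gauss}
For each $n$, let $\bY,\bX\in\R^n$ be jointly Gaussian with nonsingular covariances. Suppose that their canonical correlations $r_1,\dots,r_n$ lie in a compact subset of $(0,1)$ that does not depend on $n$. Then for every fixed $\delta\in(0,1)$,
\[
\log M(n,\delta)=\frac14\sum_{i=1}^n\log\frac{n}{4z_\delta^2V_i}+o(n),\qquad V_i=\frac{(1-r_i^2)^2(2-r_i^2)}{2r_i^2}.
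\]
\end{theorem}

\begin{proof}
After invertible affine changes of $\bY$ and of $\bX$, the pairs $(Y_i,X_i)$ are independent, with standard normal marginals and correlations $r_i$. Put $\gamma_i=1-r_i^2$ and $D_i=2z\sqrt{V_i/n}$. The claim is that $\log M(n,\delta)=-\frac12\sum_i\log D_i+o(n)$ at $z=z_\delta$.

\emph{Lower bound.} The loss $[(y-r_ia)^2-\gamma_i^2y^2]/(2r_i^2)$ has regret $(x-a)^2/2$. Its variance at $(Y_i,X_i)$ is $2\gamma_i^2(1-\gamma_i^2)/(4r_i^4)=V_i$. Let $\ell_n$ be the sum of these losses with weights $H_i=V_i^{-1/2}$. Then (i) of Lemma~\ref{lem:con} holds with $\sigma=1$, by Lyapunov's theorem. Differences of losses are affine in $y$, so $s_n^2\le C\rho_n$, which is (ii).

The regrets are exactly quadratic, and the normal density is bounded and Lipschitz. So the bound~\eqref{eq:lap}, with $d=1$ and $H=H_i$, holds up to an additive error that tends to zero uniformly in $x$ and $i$. We repeat the derivation of~\eqref{eq:rate}, keeping the terms $\log H_i$, and let $k\to\infty$. For every $z>z_\delta$ this gives
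\[
\log M(n,\delta)\ge\sum_i\Big[\frac12\log(2\pi e)+\frac12\log\frac{H_i\sqrt n}{4\pi e\,z}\Big]-o(n)=-\frac12\sum_i\log D_i-o(n).
\]

\emph{Upper bound.} Take $0<z<z_\delta$. With independent standard normal noises, let
\[
U_i=X_i+\sqrt{D_i}\,W_i,\qquad\hat X_i=(1-b_iD_i)U_i+\sqrt{D_i}\,W_i',\qquad b_i=\frac2{2-r_i^2}.
\]
Given $Y_i$, the law of $X_i$ is $\mathcal N(r_iY_i,\gamma_i)$. That of $\hat X_i$ is normal with mean $r_i(1-b_iD_i)Y_i$ and variance $\gamma_i+2(1-b_i\gamma_i)D_i+O(D_i^2)$. Under $P_{Y_i,X_i}$, the log-likelihood ratio is therefore a quadratic polynomial with coefficients $O(n^{-1/2})$ and variance
\[
D_i^2\Big[\frac{r_i^2b_i^2}{\gamma_i}+\frac{2(1-b_i\gamma_i)^2}{\gamma_i^2}\Big]+O(D_i^3)=\frac{D_i^2}{V_i}+O(D_i^3)=\frac{4z^2}n+O(n^{-3/2}).
\]
Its mean is $-2z^2/n+O(n^{-3/2})$. By Lyapunov's theorem and~\eqref{eq:lan}, the total variation in Lemma~\ref{lem:ach} tends to $2\Phi(z)-1<\delta$. Both $I(U_i;X_i)$ and $I(U_i;Y_i,\hat X_i)$ equal $-\frac12\log D_i+O(D_i)$, and the corresponding information densities have variance at most one. Chebyshev's inequality and Lemma~\ref{lem:ach} give $\log M(n,\delta)\le-\frac12\sum_i\log D_i+o(n)$.

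Letting $z\to z_\delta$ in both bounds completes the proof.
\end{proof}

\subsection{Comparison with Divergence Based Bounds}

The bounds of~\cite{GLW,OAL} measure the dependence between $\bY$ and $\bX$ that remains given $Z$. Define
\[
\tau(Z)=\E\,\TV(P_{\bY,\bX|Z},P_{\bY|Z}P_{\bX|Z})=\E\,\TV(P_{\bY|\bX},P_{\bY|Z}).
\]
By Pinsker's inequality, the mutual information bound is at least $\tau(Z)$. For $\|l\|_\infty=1$ and every $\alpha\in(0,1)$, so are the R\'enyi, Jensen--Shannon and Sibson bounds of~\cite[Cors.~1--3]{OAL}. Indeed, those bounds come from decoupling inequalities~\cite[Lemmas~2, 3 and~6]{OAL} that hold for every $[0,1]$-valued function of $(\bY,\bX)$. For each value of $Z$, we may apply them to the indicator of a set that attains the total variation.

\begin{theorem}\label{thm:div}
Consider a regular source, or a target with $d+1$ values whose posterior has a density, or Gaussian vectors as in Theorem~\ref{thm:gauss} with $d=1$. If $Z_n$ has at most $L_n$ values and
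\[
\limsup_n\frac{\log L_n}{n\log n}<\frac d2,
\]
then $\tau(Z_n)\to1$. Consequently all four bounds above are at least $1-o(1)$, uniformly in $\alpha$.
\end{theorem}

\begin{proof}
Use $d$ coordinates of the posterior as the observation in the second case, and canonical coordinates in the third. In all three cases the $X_i$ are then i.i.d.\ with a density on $\R^d$. Let $f_\bx$ and $g_m$ be the square roots of the densities of $P_{\bY|\bX=\bx}$ and $P_{\bY|Z_n=m}$. These are unit vectors in an $L^2$ space. The Hellinger affinity is multiplicative over coordinates, so in each case $\langle f_\bx,f_{\bx'}\rangle\le e^{-c|\bx-\bx'|^2}$.

Fix $\epsilon\in(0,1)$, and choose $b$ with $e^{-cb^2}=\epsilon^2/2$. Suppose that $N$ points at mutual distances at least $b$ all satisfy $\langle f_\bx,g_m\rangle\ge\epsilon$. Summing over these points gives
\[
N^2\epsilon^2\le\Big\|\sum f_\bx\Big\|^2\le N+N^2\epsilon^2/2,
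\]
so $N\le2/\epsilon^2$. The set $\{\bx:\max_m\langle f_\bx,g_m\rangle\ge\epsilon\}$ is thus covered by $2L_n/\epsilon^2$ balls of radius $b$.

A ball of radius $b$ that contains $\bx$ has probability at most $e^{4b^2n}\prod_i\psi_n(x_i)$. By~\eqref{eq:ball} with $\beta=n$, this is $o(1/L_n)$ uniformly over a set of $\bx$ whose probability tends to one. So the union of the balls has probability tending to zero. Since $1-\TV$ is at most the affinity, $1-\tau(Z_n)\le\E\langle f_\bX,g_{Z_n}\rangle\le\epsilon+o(1)$.
\end{proof}

\begin{remark}
For these sources, take $\log L_n=cn\log n$ with $d/4<c<d/2$. Then some features have $\Delta(Z_n)\to0$, while every feature has $\tau(Z_n)\to1$. No bound that dominates the conditional total variation $\tau$ can close this gap.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}
Let $Y$ take $q$ values, each with positive probability. Given $Y$, let $X$ be Gaussian with a common nonsingular covariance and affinely independent class means. The posterior has a density, so Theorem~\ref{thm:fin} gives $(\frac{q-1}4+o(1))\log_2n$ bits per sample, whatever the dimension of $X$. If instead $X$ is uniform on $[0,1]^{q-1}$ and $\PP(Y=y|X=x)\propto e^{x_y}$ with $x_0=0$, the source is regular. Theorem~\ref{thm:reg} then also gives the constant term.
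\end{example}

\begin{example}
Let $X=Y+W$ with $Y$ and $W$ independent and standard normal, as in~\cite[Example~2]{OAL}. Then $r_i^2=1/2$ and $V_i=3/8$, so
\[
\log M(n,\delta)=\frac n4\log\frac{2n}{3z_\delta^2}+o(n).
\]
In bits per coordinate this is $\frac14\log_2n+b_\delta+o(1)$, where $b_\delta\approx3.01$, $1.35$ and $0.14$ for $\delta=0.01$, $0.1$ and $0.5$. The divergence based bounds need at least $(\frac12-o(1))\log_2n$ bits per coordinate.
\end{example}

\begin{example}
Let $(Y_i)$ be a stationary Gaussian process observed in independent white Gaussian noise. Let $s(\lambda)$ be the ratio of the signal and noise spectral densities, and suppose that it is bounded and bounded away from zero. The numbers $r_i^2/(1-r_i^2)$ are the eigenvalues of the Toeplitz matrix with symbol $s$. By Szeg\H{o}'s theorem~\cite{GS}, their empirical distribution converges to the law of $s(\lambda)$ for uniform $\lambda$. Theorem~\ref{thm:gauss} gives
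\[
\frac1n\log M(n,\delta)-\frac14\log n\ \longrightarrow\ \frac1{8\pi}\int_{-\pi}^{\pi}\log\frac{s(\lambda)(1+s(\lambda))^2}{2z_\delta^2\,(2+s(\lambda))}\,d\lambda .
\]
\end{example}

\section{Conclusion}\label{sec:con}

We determined the number of bits in an optimal $\delta$-lossless feature up to $o(n)$ for regular sources, and for Gaussian vectors with canonical correlations bounded away from $0$ and $1$. We found its leading term for finite-valued targets with a posterior density, and for binary targets with a posterior of positive exact dimension. In the absolutely continuous cases, the divergence based bounds of~\cite{GLW,OAL} require at least twice as many bits to first order.

Several questions remain open. We have not found the leading coefficient for singular posteriors with three or more classes. For a general regular source, $V$ is given by a pair of dual variational problems and not by a closed form. Finally, our features come from random coding, and efficient constructions that attain~\eqref{eq:main} would be of interest.

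\end{document}
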